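\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{A Dichotomy for Testing Support Restrictions\\ on Multiple Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exclusion and shape restrictions are often imposed on several outcomes or survey waves at once. We determine when their sharp testable implications stay simple as responses are added. Take any closed support restriction on compact response spaces, with an exogenous instrument taking $K$ values, and impose it separately on each of $m$ jointly observed responses. If the restriction factors along a tree on the instrument values, then $K-1$ two-sample comparisons are sharp for every $m$. If it does not, the maximal independent set (MIS) inequalities of Kaido and Ponomarev fail to be sharp for every $m\ge 4K$. In this second case they can all hold even though all but an exponentially small share of the population violates the restriction, and every sharp system of linear inequalities with integer coefficients needs coefficients doubly exponential in $m$. We also find exactly how many instrument values must be compared at once to obtain sharpness for all $m$. In instrumental variable models with a binary treatment that allow always-takers and never-takers, the tree criterion decides the sharpness of the MIS inequalities already for one outcome.
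\end{abstract}

\section{Introduction}

Most identifying assumptions in potential outcome models rule out some response types and leave the distribution of the others free. With a binary instrument, the testable content of such a \emph{support restriction} is given by the coupling theorems of Strassen (1965) and Artstein (1983). For instruments with more values, Kaido and Ponomarev (2025; KP below) proposed a general family of testable implications: if no admissible type can produce two of the events ``$R\in A_z$ when $Z=z$,'' then
\begin{equation}\label{eq:mis}
\sum_{z}P(R\in A_z\mid Z=z)\le 1 .
\end{equation}
The tightest of these correspond to the maximal independent sets (MIS) of a graph. KP proved that they are sharp under a regularity condition, and verified that condition in many familiar models. This leaves two questions. Which restrictions have sharp implications of this simple kind, and how complicated are the implications of the rest?

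We answer both questions for restrictions that are imposed on an arbitrary number of responses. This is how assumptions are commonly used. A researcher who believes that an instrument moves take-up monotonically believes it in every survey wave, and one who specifies an exposure map applies it to every outcome. Formally, we start from a set $\cR^*$ of admissible types for one response. We observe $m$ responses jointly, require each to have a type in $\cR^*$, and leave their dependence unrestricted. The instrument is exogenous and takes $K$ values, the response spaces are compact, and $\cR^*$ is closed. Every finite support restriction is covered.

Call $\cR^*$ a \emph{tree restriction} if the instrument values can be arranged in a tree so that a type is admissible as soon as it is admissible on each edge. Our main result (Theorem~\ref{thm:main}) shows that there are exactly two cases.
\begin{itemize}
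\item For a tree restriction, Artstein's inequalities along the $K-1$ edges are sharp for every $m$. Their largest violation gives the smallest possible share of violators in the population, up to a factor $K-1$.
\item For every other restriction, the inequalities \eqref{eq:mis} are not sharp once $m\ge4K$. Some data satisfy all of them and yet force the share of violators to be at least $1-Ke^{-\gamma m}$, with $\gamma>0$. Any sharp system of linear inequalities with integer coefficients needs coefficients that are doubly exponential in $m$.
\end{itemize}
So nothing lies between coefficients equal to one and coefficients of doubly exponential size. The only extension of Artstein's theorem whose coefficients stay bounded as responses are added is the one obtained by applying it along a tree. Table~\ref{tab} classifies some standard restrictions. Partial monotonicity and encouragement designs are regular in the examples of KP, yet they fall in the second case.

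\begin{table}[t]
\centering
\caption{Classification of Some Support Restrictions}\label{tab}
\smallskip
\begin{tabular}{ll}
\toprule
Restriction & Tree restriction?\\
\midrule
Any restriction with a binary instrument & Yes\\
Monotone response to a totally ordered instrument & Yes\\
Exclusion and monotone selection, totally ordered instrument & Yes\\
Partial monotonicity, two or more instruments with product support & No\\
Encouragement design, $K\ge3$ & No\\
Exclusion alone, $K\ge 3$ & No\\
Exposure maps & Exactly when acyclic\\
\bottomrule
\end{tabular}
\end{table}

The dichotomy rests on a structural fact (Theorem~\ref{thm:table}). With enough responses, every restriction that is not a tree restriction contains an exact copy of the problem of recovering a table of dimension at least three from its line sums. It follows that every rational polytope appears, up to affine isomorphism, as an identified set.

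Two further results complement the dichotomy. Theorem~\ref{thm:order} gives the least number of instrument values that must be compared at once to obtain sharpness for all $m$. Theorem~\ref{thm:iv} concerns a single outcome in the instrumental variable (IV) model with a binary treatment, under any selection restriction that allows always-takers and never-takers. If selection distinguishes at least three instrument values, the MIS inequalities are sharp if and only if selection is monotone in the sense of Imbens and Angrist (1994).

\medskip
\noindent\textbf{Related Literature}\; Sharp implications are known for several specific IV models (Kitagawa, 2015; K\'edagni and Mourifi\'e, 2020; Bai, Huang and Tabord-Meehan, 2026). Bonet (2001) showed that inequalities of the form \eqref{eq:mis} are incomplete under exclusion alone, and Theorem~\ref{thm:iv} extends that finding to a classification of selection models. KP give general sufficient conditions for sharpness. Koch and Imai (2026) derive sharp implications of support restrictions that point identify the type distribution. Boushehrian et al.\ (2026) show that the number of sharp IV inequalities grows exponentially with the outcome support. We study the form of the inequalities, since their number can be very large even for $K=2$.

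The closest mathematical antecedent is the theorem of Vorob'ev (1962). When several subvectors of a random vector are given consistent laws, a joint law always exists exactly if the subvectors form an acyclic family. Beeri et al.\ (1983) proved the analogue for databases, and Atserias and Kolaitis (2021) proved a complexity dichotomy for integer tables. In our terms, these results concern restrictions that only equate components of potential responses. Fill and Machida (2001) found a similar acyclicity condition for monotone couplings. Our contribution is a reduction from an \emph{arbitrary} support restriction to Vorob'ev's setting, together with its consequences for the MIS inequalities and for all systems with bounded coefficients.

After that reduction we draw on known ideas. De Loera and Onn (2006) proved that three-way tables represent all rational polytopes. Sullivant (2006, Proposition 5.8) reported from a computation that the marginal polytope of $3\times4\times4$ tables has a facet with more than two levels; Lemma~\ref{lem:h} gives an explicit family that starts at this size. To verify all MIS inequalities at once we use a semidefinite certificate, following Lov\'asz (1979), Gouveia, Parrilo and Thomas (2010), and Ac\'in et al.\ (2015). Takhanov (2010) proved a different dichotomy that also involves perfect graphs. There the set of responses is fixed and the number of coordinates grows.

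\medskip
\noindent\textbf{Notation}\; We write $[n]=\{1,\dots,n\}$. For a vector $x$ and a set $S$ of coordinates, $x_S$ is the corresponding subvector, and $\cR^*[S]=\{x_S:x\in\cR^*\}$. A coupling of a family of laws is a joint law with those marginals.

\medskip
\noindent\textbf{Outline}\; Section~\ref{sec:setup} gives the setup and examples, Section~\ref{sec:main} the dichotomy, and Section~\ref{sec:ext} the two further results. Section~\ref{sec:comp} discusses computation. Proofs are in the appendices.

\section{Setup and Motivating Examples}\label{sec:setup}

The instrument $Z$ takes values in a finite set $\cZ$ with $K=|\cZ|\ge2$, each with positive probability. A \emph{type} is a vector $x=(x_z)_{z\in\cZ}\in\prod_z\cR_z$ that lists the response an individual would show at each instrument value. In an IV model, for instance, $x_z=(Y(D(z),z),D(z))$. The model specifies a set $\cR^*$ of \emph{admissible} types.

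\begin{assumption}[Support Restriction]\label{a:support}
Each $\cR_z$ is a compact metric space, and $\cR^*$ is a nonempty closed subset of $\prod_z\cR_z$.
\end{assumption}

Each individual has $m$ responses, with types $R^{*1},\dots,R^{*m}$. We observe $Z$ and $R=(R^{*1}_Z,\dots,R^{*m}_Z)$.

\begin{assumption}[Exogeneity]\label{a:exog}
$(R^{*1},\dots,R^{*m})$ is independent of $Z$.
\end{assumption}

Both assumptions are maintained throughout. The hypothesis of interest is that all $m$ types are admissible almost surely. This is itself a support restriction, with admissible set
\[
\cR^*_m=\Big\{\big((x^1_z,\dots,x^m_z)\big)_{z\in\cZ}: x^1,\dots,x^m\in\cR^*\Big\}\subseteq\prod_z\cR_z^m .
\]
The \emph{data} are the laws $P=(P_z)_{z\in\cZ}$ of $R$ given $Z=z$. By exogeneity, the populations that generate $P$ are the couplings of $P$. The smallest share of violators in such a population is
\[
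v(P)=\min\{1-Q(\cR^*_m): Q\text{ is a coupling of }P\},
\]
and the minimum is attained by compactness. The data are \emph{compatible} if $v(P)=0$. The couplings with $Q(\cR_m^*)=1$ form the \emph{identified set}.

\subsection{Testable implications and their height}

Let $g_z$ be bounded Borel functions on $\cR_z^m$, and put $g(x)=\sum_z g_z(x_z)$. If $g\le c$ on $\cR^*_m$, compatible data satisfy the \emph{linear implication}
\begin{equation}\label{eq:linear}
\sum_z\int g_z\,dP_z\le c .
\end{equation}
A family of implications is \emph{sharp} if all data that satisfy it are compatible.

\begin{definition}[Height]
The implication \eqref{eq:linear} has \emph{height at most $H$} if $g$ is integer valued on $\cR^*_m$ and its maximum and minimum there differ by at most $H$. We write $H_m$ for the least integer $H$ such that the implications of height at most $H$ are sharp, and $H_m=\infty$ if there is none.
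\end{definition}

We call \eqref{eq:mis} an \emph{MIS inequality} whenever the sets $A_z$ are Borel and the events $\{x\in\cR_m^*:x_z\in A_z\}$ are pairwise disjoint. In finite models this family is equivalent to that of KP, because non-maximal independent sets give weaker inequalities. MIS inequalities have height at most one. The rank inequalities in KP's Theorem~4 have height at most $K$. An implication whose $g_z$ take integer values in $[-C,C]$ has height at most $2KC$.

The \emph{two-sample inequalities} of Artstein are the MIS inequalities that involve only two instrument values. Their largest violation at a pair $e=\{z,z'\}$ is
\[
\delta_e(P)=\sup\big\{P_z(A)+P_{z'}(B)-1: A,B\text{ Borel},\ (A\times B)\cap\cR^*_m[e]=\varnothing\big\}\ \ge 0 .
\]

\begin{definition}[Tree Restriction]
$\cR^*$ \emph{factors along} a tree $T$ with vertex set $\cZ$ if
\[
\cR^*=\{x: x_e\in\cR^*[e]\text{ for every edge }e\text{ of }T\}.
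\]
It is a \emph{tree restriction} if it factors along some tree.
\end{definition}

The vertices of this tree are instrument values. It is unrelated to the tree of latent types in KP's Proposition~3.

\subsection{Examples}

\begin{example}[Instrumental Variables]\label{ex:iv}
Let $x_z=(Y(D(z)),D(z))$, with $D$ in a finite totally ordered set, and assume $D(z_1)\le\dots\le D(z_K)$. A type is admissible exactly when each pair of consecutive responses $(y,d)$, $(y',d')$ has $d<d'$ or $(y,d)=(y',d')$. The restriction therefore factors along the path $z_1,\dots,z_K$. Here $\cR_m^*$ describes a panel in which $Z$ is assigned once and $(Y,D)$ is recorded in each of $m$ waves. \qed
\end{example}

\begin{example}[Partial Monotonicity]\label{ex:pm}
Let $\cZ=\{0,1\}^2$, and let $D(z)\in\{0,1\}$ be nondecreasing in each instrument, as in Mogstad, Torgovitsky and Walters (2021). KP show that the MIS inequalities are sharp. Now record take-up in two waves, so that $R\in\{00,01,10,11\}$. Suppose that at each $z$ the response takes the following two values with probability $1/2$ each:
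\[
\begin{array}{c|cccc}
z&(0,0)&(0,1)&(1,0)&(1,1)\\ \hline
R&00,\ 10&00,\ 11&01,\ 10&10,\ 11
\end{array}
\]
Under monotonicity, $R(0,0)=10$ forces $R(0,1)=11$ and $R(1,0)=10$. Likewise $R(1,1)=10$ forces $R(0,1)=00$ and $R(1,0)=10$. Two disjoint events of probability $1/2$ would then lie inside an event of probability $1/2$, so the data are incompatible.

Yet every MIS inequality holds. Join two of the eight cells when no admissible type produces both. The resulting graph is the five-cycle
\[
10|(0,0),\quad 00|(0,1),\quad 11|(0,1),\quad 10|(1,1),\quad 01|(1,0)
\]
with three pendant edges. It has no triangle, so an MIS inequality involves at most two of the cells. \qed
\end{example}

\begin{example}[Interference]\label{ex:exp}
Let $z$ be the assignment of a group and $x_z=(Y_i(z))_i$ the outcomes of its members. Exposure maps $d_i$ require that $Y_i(z)=Y_i(z')$ whenever $d_i(z)=d_i(z')$. This restriction factors along any tree in which every level set of every $d_i$ is connected. The existence of such a tree is Vorob'ev's acyclicity condition. \qed
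\end{example}

\section{Testable Implications for Multiple Responses}\label{sec:main}

\subsection{The dichotomy}

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{a:support}--\ref{a:exog} hold.
\begin{enumerate}
\item[(a)] If $\cR^*$ factors along a tree $T$, then for every $m$ and all data $P$,
\begin{equation}\label{eq:tree}
\max_{e\in T}\delta_e(P)\le v(P)\le\sum_{e\in T}\delta_e(P),
\end{equation}
where $e$ ranges over the edges. In particular, the two-sample inequalities on these $K-1$ edges are sharp, and $H_m\le1$.
\item[(b)] If $\cR^*$ is not a tree restriction, the following hold for every $m\ge4K$.
\begin{enumerate}
\item[(i)] There are finitely supported, incompatible data $P$ that satisfy every implication of height at most one, including all MIS inequalities, and for which
\[
v(P)\ge1-Ke^{-\gamma m}.
\]
The constant $\gamma>0$ depends only on $K$.
\item[(ii)] $H_m\ge 2^N$, where $N=\big\lfloor (2^{\lfloor m/(2K)\rfloor}-1)/3\big\rfloor$.
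\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Under Assumptions \ref{a:support}--\ref{a:exog}, the following are equivalent:
\begin{enumerate}
\item[(1)] $\cR^*$ is a tree restriction;
\item[(2)] the two-sample inequalities are sharp for every $m$;
\item[(3)] the MIS inequalities are sharp for every $m$;
\item[(4)] the MIS inequalities are sharp for $m=4K$;
\item[(5)] $\sup_m H_m<\infty$.
\end{enumerate}
If these fail and the response spaces are finite, then $\log\log H_m$ is of exact order $m$ as $m\to\infty$.
\end{corollary}

The data in part (b)(i) belong to the null hypothesis of any test of the MIS inequalities alone. Such a test cannot reject them with probability above its size, although for large $m$ almost every individual violates the restriction.

\subsection{Tied sets and tables}

Part (a) follows by gluing couplings along the tree. For part (b) we must find a common obstruction in restrictions that may have nothing else in common. The following notion provides it.

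For $x,y\in\cR^*_m$, let $\Delta(x,y)=\{z:x_z\ne y_z\}$. A \emph{hybrid} of $x$ and $y$ is a vector $w$ with $w_z\in\{x_z,y_z\}$ for every $z$.

\begin{definition}[Rigid Pairs and Tied Sets]
Distinct $x,y\in\cR^*_m$ form a \emph{rigid pair} of length $m$ if they are their only hybrids in $\cR_m^*$. A subset of $\cZ$ is \emph{tied} if it equals $\Delta(x,y)$ for a rigid pair of length two.
\end{definition}

A rigid pair acts as a binary latent variable that is observed at the instrument values in $\Delta(x,y)$ and nowhere else. That is, it acts as an exclusion restriction. Shape restrictions also produce rigid pairs. For example, if $D_1(z)\le D_1(z')$ and $D_2(z)\le D_2(z')$, and only the responses $01$ and $10$ occur, then $R(z)=R(z')$. The next result shows that these hidden exclusion restrictions determine whether $\cR^*$ factors along a tree.

\begin{proposition}\label{prop:tied}
$\cR^*$ factors along a tree $T$ if and only if every tied set is connected in $T$.
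\end{proposition}

A \emph{box} is a product $\Omega=\Omega_1\times\dots\times\Omega_n$ of nonempty finite sets, and a \emph{table} is a real function on it. A \emph{line in direction $i$} is a subset of $\Omega$ obtained by fixing all coordinates except the $i$th. We say that $\cR^*_m$ \emph{contains} $\Omega$ if there is an injection $\phi=(\phi_z)_z:\Omega\to\cR^*_m$ with two properties.
\begin{enumerate}
\item[(T1)] If $x\in\cR^*_m$ and $x_z\in\phi_z(\Omega)$ for all $z$, then $x\in\phi(\Omega)$.
\item[(T2)] For each $z$ there is $J_z\subsetneq[n]$ such that $\phi_z(a)=\phi_z(a')$ if and only if $a_{J_z}=a'_{J_z}$. Every subset of $[n]$ of size $n-1$ is one of the $J_z$.
\end{enumerate}
If the population is concentrated on $\phi(\Omega)$, then by (T1) the data and the restriction reveal this. By (T2), what the data reveal about the table of type probabilities is exactly its line sums.

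\begin{theorem}\label{thm:table}
Suppose Assumptions \ref{a:support}--\ref{a:exog} hold and $\cR^*$ is not a tree restriction.
\begin{enumerate}
\item[(a)] There is $n\in\{3,\dots,K\}$ such that, for all $d\ge1$ and $m\ge2Kd$, the set $\cR^*_m$ contains every $n$-dimensional box whose sides have at most $2^d$ elements.
\item[(b)] Let $\{u\ge0:Au=b\}$ be a nonempty polytope, where $(A,b)$ is integral with bit length $L\ge2$. For some $m=O(K\log L)$ there are finitely supported data whose identified set is affinely isomorphic to this polytope.
\end{enumerate}
\end{theorem}

\subsection{Discussion}

First, the order of the threshold $4K$ cannot be improved. Let $\cZ$ be the integers modulo $K\ge3$, and let the response be $(s,y)\in\cZ\times\{0,1\}$. Require that $s$ does not vary with $z$ and that $y$ is the same at $z=s$ and $z=s+1$. Every pair $\{s,s+1\}$ is tied, so this is not a tree restriction. Now let $m<K$ and suppose the MIS inequalities hold. Admissible couplings then exist for all pairs of instrument values, and they preserve the vector $(s^1,\dots,s^m)$. Given that vector, some edge of the cycle carries no restriction on $y$, so the conditional couplings can be glued along a path. Hence the MIS inequalities are sharp for all $m<K$.

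Second, the tree criterion differs from regularity. Example~\ref{ex:pm} shows that a regular restriction can lose sharpness with one more response. Conversely, a tree restriction need not be regular. Let three instrument values have binary responses with an even sum, and let a fourth record all three. This restriction factors along a star. The responses $1,1,1$ are compatible in pairs but not jointly, which regularity forbids.

Third, the theorem imposes the whole restriction separately on each response. One may instead have $m$ outcomes that share a single treatment, with each outcome and the treatment jointly satisfying $\cR^*$. Part (a) then holds with the same proof. Part (b) holds if the outcome restriction within some compliance type is not a tree restriction, because the data can be concentrated on that compliance type. We do not classify the remaining models with a shared treatment, except for the binary case in Section~\ref{sec:iv}.

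\subsection{The examples revisited}

Proposition~\ref{prop:tied} is easy to apply. Suppose that $x,y\in\cR^*$ differ exactly at $z$ and $z'$, and that one of their hybrids is inadmissible. Then $(x,y)$ and $(y,x)$ form a rigid pair of length two, so $\{z,z'\}$ is tied and must be an edge of the tree.

\setcounter{example}{0}
\begin{example}[Instrumental Variables (continued)]
Under monotonicity, comparisons of adjacent instrument values are sharp for any number of waves. Now drop monotonicity, and suppose that $Y$ and $D$ each take at least two values. Take two types that receive one treatment at $z,z'$ and another elsewhere, and that differ only in the outcome of the first treatment. They show that every pair $\{z,z'\}$ is tied, so there is no tree when $K\ge3$.

In an encouragement design the response is $D(z)\in\cZ$, and $D(z)\in\{z,D_0\}$ for an individual default $D_0$. Let $x$ and $y$ comply everywhere except that $x_z=z'$ and $y_{z'}=z$. The hybrid with both deviations is inadmissible. Again every pair is tied. \qed
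\end{example}

\begin{example}[Partial Monotonicity (continued)]
Let a binary $D(z)$ be nondecreasing on a partially ordered set $\cZ$. Suppose $z'$ covers $z$. Let $y$ be the indicator of $\{z'':z''\ge z\}$, and obtain $x$ by setting the entries at $z$ and $z'$ to zero. These types show that $\{z,z'\}$ is tied. Monotonicity is also implied by its covering pairs. Hence it is a tree restriction exactly when the undirected Hasse diagram of $\cZ$ is a forest. \qed
\end{example}

\begin{example}[Interference (continued)]
Suppose outcomes take at least two values. Changing one potential outcome gives a rigid pair, so each level set of each exposure map is tied. Acyclicity is therefore necessary as well as sufficient. It fails even for two units with binary treatments, all four assignments, and no interference. In this example $m$ binary outcomes are the same as one outcome with $2^m$ values. For exposure maps that are not acyclic, a single outcome in $[0,1]$ per unit thus gives $H_1=\infty$.

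The semimonotonicity restriction in KP's application to the Lung Health Study factors along the path through the three arms. Two comparisons of adjacent arms are therefore sharp for the joint law of both spouses' smoking in all five waves. \qed
\end{example}

\section{Extensions}\label{sec:ext}

\subsection{How many instrument values must be compared at once}

For $S\subseteq\cZ$, call $P$ \emph{compatible on $S$} if $(P_z)_{z\in S}$ has a coupling supported on $\cR^*_m[S]$. Say that $S$ \emph{splits} if it has a partition $\{j\}\cup A\cup B$, with $A$ and $B$ nonempty, such that
\[
x,y\in\cR^*[S],\ x_j=y_j\quad\Longrightarrow\quad(x_A,x_j,y_B)\in\cR^*[S].
\]
Start with $\cZ$, and keep replacing a set that splits by $A\cup\{j\}$ and $B\cup\{j\}$. Call the sets left at the end \emph{blocks}, and let $\kappa\ge2$ be the size of the largest.

\begin{theorem}\label{thm:order}
Suppose Assumptions \ref{a:support}--\ref{a:exog} hold. For every $m$, data that are compatible on each block are compatible. If $\kappa\ge3$, then for some $m$ there are incompatible data that are compatible on every set of fewer than $\kappa$ instrument values.
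\end{theorem}

It follows that $\kappa$ does not depend on the order of the splits. By Corollary~\ref{cor}, $\kappa=2$ exactly for tree restrictions.

\subsection{One outcome and a binary treatment}\label{sec:iv}

Let $\cY$ be a compact metric space with at least two points, and let $\cD^*\subseteq\{0,1\}^{\cZ}$ be a set of compliance types. The IV model with exclusion is
\begin{equation}\label{eq:iv}
\cR^*=\big\{\big((y_{D(z)},D(z))\big)_{z\in\cZ}: (y_0,y_1)\in\cY^2,\ D\in\cD^*\big\}.
\end{equation}
Write $z\preceq z'$ if $D(z)\le D(z')$ for all $D\in\cD^*$. Call $z$ and $z'$ equivalent if $z\preceq z'$ and $z'\preceq z$. Imbens--Angrist monotonicity says that any two instrument values are comparable under $\preceq$.

\begin{theorem}\label{thm:iv}
Consider the model \eqref{eq:iv} with $m=1$. Suppose Assumption~\ref{a:exog} holds and $\cD^*$ contains the always-taker and the never-taker. The following are equivalent:
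\begin{enumerate}
\item[(1)] the MIS inequalities are sharp;
\item[(2)] Imbens--Angrist monotonicity holds, or $\cZ$ has at most two equivalence classes;
\item[(3)] $\cR^*$ is a tree restriction.
\end{enumerate}
\end{theorem}

This is a converse to the sharpness results of Kitagawa (2015) and KP for binary treatments. For instance, the MIS inequalities for partial monotonicity with two binary instruments stop being sharp as soon as a binary outcome satisfying exclusion is added.

\section{Computation and Inference}\label{sec:comp}

For a finite restriction, the tree criterion can be checked on the model with one response, using the spanning tree method of Chow and Liu (1968). Let $X$ be uniform on $\cR^*$, and write $\operatorname{Ent}$ for entropy and $I$ for mutual information.

\begin{proposition}\label{prop:check}
If $\cR^*$ is finite, every tree $T$ on $\cZ$ satisfies
\[
\sum_{\{z,z'\}\in T}I(X_z;X_{z'})\le\sum_z\operatorname{Ent}(X_z)-\log|\cR^*|,
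\]
with equality if and only if $\cR^*$ factors along $T$.
\end{proposition}

One maximum spanning tree computation therefore decides which case applies. If it finds a tree, the null hypothesis is the intersection of $K-1$ hypotheses with a binary instrument, and existing tests of these can be combined by a Bonferroni correction. For finitely supported data, each $1-\delta_e(P)$ is the value of a bipartite maximum flow problem on the two supports. Neither the $|\cR^*|^m$ types nor the independent sets need to be listed. If there is no tree, Theorem~\ref{thm:order} still allows each block to be tested separately.

\section{Conclusion}

For closed support restrictions on compact response spaces with a finite exogenous instrument, one property decides whether simple sharp tests survive the addition of responses. Tree restrictions reduce to two-sample problems. All others contain the line-sum problem for tables of dimension at least three. For those restrictions, tests based directly on the linear system of type probabilities can detect violations that the MIS inequalities miss. A classification of models in which many outcomes share one multi-valued treatment remains open.

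\appendix

\section{Proofs of the Main Results}

Section~\ref{app:pre} states the published results we use. Sections~\ref{app:tied} and \ref{app:table} prove Proposition~\ref{prop:tied} and Theorem~\ref{thm:table}. Section~\ref{app:h} constructs a function on tables, which Section~\ref{app:main} uses to prove Theorem~\ref{thm:main}.

\subsection{Preliminaries}\label{app:pre}

\begin{enumerate}
\item[(P1)] (Strassen, 1965, Theorem 11.) Let $F$ be a nonempty closed subset of a product of two compact metric spaces, and let $\mu,\nu$ be laws on the factors. The minimum of $1-\pi(F)$ over couplings $\pi$ equals the supremum of $\mu(A)+\nu(B)-1$ over Borel sets with $(A\times B)\cap F=\varnothing$.
\item[(P2)] (Gluing.) On compact metric spaces, laws of $(X,Y)$ and $(Y,X')$ with the same $Y$-marginal extend to a law of $(X,Y,X')$. One takes $X$ and $X'$ independent given $Y$.
\item[(P3)] (Flament, 1978; in dual form, Beeri et al., 1983, Theorem 3.4.) Consider a family of nonempty subsets of a finite set $\cZ$. Some tree on $\cZ$ makes all of them connected if and only if every pairwise intersecting subfamily has a common point and the intersection graph has no induced cycle of length four or more.
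\item[(P4)] (De Loera and Onn, 2006.) Every rational polytope $\{u\ge0:Au=b\}$ is affinely isomorphic to the set of nonnegative $r\times c\times3$ tables with certain prescribed line sums. These line sums can be computed in polynomial time, so $r$ and $c$ are polynomial in the bit length of $(A,b)$.
\end{enumerate}

\subsection{Proof of Proposition \ref{prop:tied}}\label{app:tied}

Let $\cZ$ be the disjoint union of $\{j\}$, $A$ and $B$. For vectors with $x_j=y_j$, put $x*y=(x_A,x_j,y_B)$.

\begin{lemma}\label{lem:tied}
If $x*y\notin\cR^*$ for some $x,y\in\cR^*$ with $x_j=y_j$, then some tied set avoids $j$ and meets both $A$ and $B$.
\end{lemma}

\begin{proof}
Among such pairs, choose one for which $\Delta=\Delta(x,y)$ has the fewest elements. Put $A'=A\cap\Delta$ and $B'=B\cap\Delta$. For $U\subseteq\Delta$, let $w^U$ equal $y$ on $U$ and $x$ elsewhere. The vectors $w^\varnothing$ and $w^\Delta$ are admissible and $w^{B'}=x*y$ is not, so $A'$ and $B'$ are nonempty. For $U,V\subseteq\Delta$,
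\[
w^U*w^V=w^{(U\cap A')\cup(V\cap B')}.
\]
Unless $V=\Delta\setminus U$, the vectors $w^U$ and $w^V$ differ on a proper subset of $\Delta$. By minimality, $w^U*w^V$ is then admissible whenever $w^U$ and $w^V$ are.

Suppose $w^U$ is admissible and $\varnothing\ne U\ne\Delta$. Then $w^U*w^\Delta=w^{U\cup B'}$ and $w^\varnothing*w^U=w^{U\cap B'}$ are admissible. If $U\cup B'\ne\Delta$, then $w^\varnothing*w^{U\cup B'}=w^{B'}$ is admissible. If $U\cap B'\ne\varnothing$, then $w^{U\cap B'}*w^\Delta=w^{B'}$ is admissible. Both are impossible, so $U=A'$.

Now consider $(x,y)$ and $(y,x)$ in $\cR^*_2$. They differ exactly on $\Delta$, and their hybrids are $(w^U,w^{\Delta\setminus U})$. For $\varnothing\ne U\ne\Delta$, such a hybrid could be admissible only if $U=A'=\Delta\setminus U$. So the pair is rigid and $\Delta$ is tied.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tied}]
Suppose $\cR^*$ factors along $T$. Then so does $\cR^*_2$. Let $x,y\in\cR^*_2$ be distinct, and let $U$ be a component of $\Delta(x,y)$ in $T$. Consider the hybrid that equals $y$ on $U$ and $x$ elsewhere. It agrees with $y$ on each edge that meets $U$ and with $x$ on every other edge, so it is admissible. If the pair is rigid, then $U=\Delta(x,y)$.

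Conversely, suppose every tied set is connected in $T$, and let $w$ satisfy $w_e\in\cR^*[e]$ on all edges. We show that $w_S\in\cR^*[S]$ along a growing sequence of subtrees $S$, starting from one edge. Let $x\in\cR^*$ agree with $w$ on $S$, and let $l\notin S$ be adjacent to $j\in S$. Choose $y\in\cR^*$ that agrees with $w$ on $\{j,l\}$. Let $B$ be the component of $T-j$ that contains $l$, and let $A$ be the rest of $\cZ\setminus\{j\}$. No connected set avoids $j$ and meets both $A$ and $B$. By Lemma~\ref{lem:tied}, $x*y\in\cR^*$. Since $B\cap S=\varnothing$, this type agrees with $w$ on $S\cup\{l\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:table}}\label{app:table}

\begin{lemma}\label{lem:embed}
(a) If two rigid pairs have intersecting difference sets $\Delta$ and $\Delta'$, their concatenation is a rigid pair with difference set $\Delta\cup\Delta'$.

(b) Let $(x^i,y^i)$, $i\in[n]$, $n\ge3$, be rigid pairs with lengths $\ell_i$ and difference sets $\Delta_i$. Suppose that any $n-1$ of the $\Delta_i$ have a common point, but all $n$ do not. If $m\ge d\sum_i\ell_i$, then $\cR^*_m$ contains every $n$-dimensional box whose sides have at most $2^d$ elements.
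\end{lemma}

\begin{proof}
(a) A hybrid of the concatenated pair chooses one of its two members at each $z\in\Delta\cup\Delta'$. If the hybrid is admissible, the choice is constant on $\Delta$ and on $\Delta'$, hence on their union.

(b) Identify $\Omega_i$ with a subset of $\{0,1\}^d$. Let $\phi(a)$ be a concatenation of $nd$ segments indexed by $(i,k)\in[n]\times[d]$. Segment $(i,k)$ is $x^i$ if the $k$th bit of $a_i$ is zero and $y^i$ otherwise. Fill any remaining responses with a fixed admissible type. Then (T2) holds with $J_z=\{i:z\in\Delta_i\}$, and $\phi$ is injective.

For (T1), let $x\in\cR^*_m$ satisfy $x_z\in\phi_z(\Omega)$ for all $z$. Its segment $(i,k)$ is an admissible hybrid of $x^i$ and $y^i$, hence one of the two. So $x$ is the concatenation associated with some $a\in(\{0,1\}^d)^n$. Looking at any $z\in\Delta_i$ shows that $a_i\in\Omega_i$.
\end{proof}

Call a function on an $n$-dimensional box \emph{additive} if it is a sum of $n$ functions, the $i$th of which does not depend on the $i$th coordinate. Equivalently, it is a linear combination of indicators of lines. For a table $W$, possibly with negative entries, write $W(g)=\sum_aW(a)g(a)$.

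\begin{lemma}\label{lem:transfer}
Suppose $\cR^*_m$ contains $\Omega$ through $\phi$. The functions $\sum_zg_z\circ\phi_z$ are exactly the additive functions. If a table $W$ has total one and nonnegative line sums, then $P^W_z=W\circ\phi_z^{-1}$ defines data $P^W$. Their identified set is the image under $\phi$ of the nonnegative tables with the same line sums as $W$. In particular, $P^W$ is incompatible if $W(h)<0$ for some additive $h\ge0$.
\end{lemma}

\begin{proof}
By (T2), each level set of each $\phi_z$ is a disjoint union of lines, and each line is a level set of some $\phi_z$. This gives the first two claims. It also shows that two tables induce the same data exactly when their line sums agree. By (T1), a coupling of $P^W$ supported on $\cR^*_m$ is supported on $\phi(\Omega)$, which gives the third claim. The last follows because $W(h)$ depends only on the line sums of $W$.
\end{proof}

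\begin{proof}[Proof of Theorem \ref{thm:table}]
(a) By Proposition~\ref{prop:tied}, the tied sets violate one of the conditions in (P3).

Suppose some pairwise intersecting family of tied sets has no common point. Take a minimal such family $\Delta_1,\dots,\Delta_n$, so that $n\ge3$. For each $i$ there is a point that lies in every set except $\Delta_i$. These points are distinct, so $n\le K$. The corresponding rigid pairs have total length $2n\le2K$.

Otherwise, there are tied sets $L_1,\dots,L_c$, $c\ge4$, that form an induced cycle in the intersection graph. No point lies in three of them. Hence the $c$ intersections of consecutive sets are disjoint, and $c\le K$. Put $n=3$, $\Delta_1=L_1$, $\Delta_2=L_2$ and $\Delta_3=L_3\cup\dots\cup L_c$. These sets intersect pairwise and have no common point. By Lemma~\ref{lem:embed}(a), they are difference sets of rigid pairs of total length $2c\le2K$.

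In both cases Lemma~\ref{lem:embed}(b) gives the claim.

(b) If the polytope is a point, use the data generated by one admissible type. Otherwise, let $\mathcal U$ be the set of $r\times c\times3$ tables given by (P4), and let $M$ bound their entries. We pass to $n$ dimensions by the standard Lawrence lifting. On $[r]\times[c]\times[3]\times\{0,1\}^{n-3}$, define for $u\in\mathcal U$
\[
W_u(a,\eta)=\begin{cases}u(a)&\text{if }\sum_i\eta_i\text{ is even},\\ M-u(a)&\text{otherwise}.\end{cases}
\]
All the $W_u$ are nonnegative and have the same line sums. Conversely, take a nonnegative table with those line sums. Its slice at $\eta=0$ is some $u\in\mathcal U$, and the line sums in the last $n-3$ directions force it to equal $W_u$. Divide by the common total and apply part (a) and Lemma~\ref{lem:transfer}, with $d=\lceil\log_2\max(r,c,3)\rceil=O(\log L)$.
\end{proof}

\subsection{An additive function with a large range}\label{app:h}

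For $N\ge1$, let
\[
\Pi=\{(0,0,0)\}\cup\big\{(s,0,0),\,(s,s,0),\,(2s,s,0): s=1,2,4,\dots,2^{N-1}\big\}.
\]
This set has $3N+1$ elements. On $\Omega=\Pi\times\Pi\times[3]\times\{0,1\}^{n-3}$, define
\[
h(p,p',k,\eta)=\Big(p_k-p'_k-\min_{l\in[3]}(p_l-p'_l)\Big)\,\bm 1\{\eta=0\}.
\]
Each of the three terms omits one of $p'$, $p$ and $k$, so $h$ is additive. It is nonnegative and integer valued. Taking $p=(2s,s,0)$ and $p'=0$ shows that $0$, $1$, $2$ and $2^N$ are among its values. Let $O=\{a\in\Omega:h(a)=0\}$.

\begin{lemma}\label{lem:h}
Every additive function that vanishes on $O$ is a multiple of $h$. Every line meets $O$.
\end{lemma}

\begin{proof}
Let $g$ be additive and vanish on $O$. It vanishes whenever $\eta\ne0$, so its slice $g_0$ at $\eta=0$ equals $\sum_\eta(-1)^{\sum_i\eta_i}g(\cdot,\eta)$. This alternating sum cancels each term of $g$ that omits a coordinate of $\eta$. Therefore
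\[
g_0(p,p',k)=\alpha(p,p')+\beta_k(p)-\beta'_k(p')
\]
for some functions $\alpha$, $\beta$ and $\beta'$. Since $g_0(p,p,k)=0$, we have $\beta'_k(p)=\beta_k(p)+\alpha(p,p)$. By changing $\alpha$ we may thus assume $\beta'=\beta$, and then also $\beta_3\equiv0$. Subtracting $\beta_k(0)$ from $\beta_k$ leaves $g_0$ unchanged, so we may assume $\beta(0)=0$ as well.

We claim that, for $k\ne l$,
\begin{equation}\label{eq:rule}
p_k-p_l=p'_k-p'_l\quad\Longrightarrow\quad\beta_k(p)-\beta_l(p)=\beta_k(p')-\beta_l(p').
\end{equation}
Indeed, the premise says that entries $k$ and $l$ of $p-p'$ are equal. There is only one other entry, so after exchanging $p$ and $p'$ if necessary, these two are minimal. Then $g_0(p,p',k)=g_0(p,p',l)=0$, which proves the claim.

Put $\lambda=\beta_1((1,0,0))$. We show that $\beta(p)=\lambda p$ on $\Pi$. For $p=(1,0,0)$, apply \eqref{eq:rule} with $p'=0$ and $(k,l)=(2,3)$. If the identity holds at $(s,0,0)$, it follows at each of the next points in turn from two applications of \eqref{eq:rule}:
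\[
\begin{array}{c|c|c}
p&p',\ (k,l)&p',\ (k,l)\\ \hline
(s,s,0)&(s,0,0),\ (1,3)&0,\ (1,2)\\
(2s,s,0)&(s,s,0),\ (2,3)&(s,0,0),\ (1,2)\\
(2s,0,0)&(2s,s,0),\ (1,3)&0,\ (2,3)
\end{array}
\]
The last row is used only when $s<2^{N-1}$. Consequently $g_0(p,p',k)-\lambda h(p,p',k,0)$ does not depend on $k$. It vanishes when $k$ minimizes $p_k-p'_k$, so $g=\lambda h$.

If a line missed $O$, its indicator would be a multiple of $h$. This is impossible because $h$ takes the values $1$ and $2$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Part (a).} Any coupling of $P$ gives probability at least $\delta_e(P)$ to the event $x_e\notin\cR^*_m[e]$. This is the lower bound in \eqref{eq:tree}. The sets $\cR^*_m[e]$ are compact. By (P1), each edge has a coupling under which this event has probability exactly $\delta_e(P)$. Join these couplings one edge at a time by (P2). Since $\cR^*_m$ factors along $T$, the union bound gives the upper bound.

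\smallskip
For part (b), take $n$ from Theorem~\ref{thm:table}. Let $U$ denote the uniform law on the set $O$ of Section~\ref{app:h}.

\smallskip
\textbf{Part (b)(ii).} Put $d=\lfloor m/(2K)\rfloor\ge2$. Then $N\ge1$ and $3N+1\le2^d$, so $\cR^*_m$ contains the box $\Omega$ of Section~\ref{app:h}. Choose $a$ with $h(a)=1$, and put
\[
W=(1+\eps)U-\eps\bm 1_{\{a\}},\qquad \eps=2^{-N}/|O|.
\]
Every line meets $O$, so the line sums of $W$ are nonnegative. Since $W(h)=-\eps$, Lemma~\ref{lem:transfer} shows that $P^W$ is incompatible.

Take an implication \eqref{eq:linear} of height less than $2^N$, and put $f=g\circ\phi$. This function is additive, integer valued and at most $c$. The left side of \eqref{eq:linear} at $P^W$ equals $W(f)$.

If $f$ is constant on $O$, Lemma~\ref{lem:h} gives $f=c_0+\lambda h$. Here $\lambda$ is an integer because $h$ takes the values $0$ and $1$. Also $|\lambda|2^N<2^N$ by the bound on the height. So $\lambda=0$ and $W(f)=c_0\le c$.

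If $f$ is not constant on $O$, then $U(f)\le c-1/|O|$, and
\[
W(f)=U(f)+\eps\big(U(f)-f(a)\big)\le c-1/|O|+\eps2^N=c .
\]
Thus $P^W$ satisfies every implication of height less than $2^N$, and $H_m\ge2^N$.

\smallskip
\textbf{Part (b)(i), Step 1: one table.} Take $N=1$. Then $\cR^*_{4K}$ contains $\Omega$ through some $\phi$. Choose $a,a'$ with $h(a)=1$ and $h(a')=2$, and put
\[
W=U+\eps V,\qquad V=2U+\bm 1_{\{a'\}}-3\cdot\bm 1_{\{a\}} .
\]
The table $W$ has total one, and $W(h)=-\eps$. Consider the finite-dimensional space of additive functions. On it the quadratic form $f\mapsto U(f^2)$ is nonnegative and, by Lemma~\ref{lem:h}, vanishes only on multiples of $h$. Moreover $V(h^2)=4-3>0$. Hence $U(f^2)$ is bounded away from zero on the compact part of the unit sphere where $V(f^2)\le0$. For a small $\eps>0$ that depends only on $n$, it follows that
\begin{equation}\label{eq:psd}
W(f^2)\ge0\quad\text{for every additive }f .
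\end{equation}
Taking $f$ to be the indicator of a line shows that the line sums of $W$ are nonnegative. So $P^W$ is well defined.

\smallskip
\textbf{Step 2: independent copies.} Let $t=\lfloor m/(4K)\rfloor\ge m/(8K)$. Define $\psi:\Omega^t\to\cR^*_m$ by concatenating $\phi(a^1),\dots,\phi(a^t)$ and filling the remaining responses with a fixed admissible type. Let $P_z=W^{\otimes t}\circ\psi_z^{-1}$. This is a probability law, under which the $t$ segments are independent with law $P^W_z$.

By \eqref{eq:psd}, the matrix
\[
G_{(z,r),(z',r')}=W\big(\bm 1\{\phi_z=r\}\,\bm 1\{\phi_{z'}=r'\}\big)
\]
is positive semidefinite. The corresponding matrix for $W^{\otimes t}$ and $\psi$ has entries $\prod_{i=1}^tG_{(z,r^i),(z',r'^i)}$. It is a principal submatrix of the Kronecker power $G^{\otimes t}$, so it too is positive semidefinite. Hence $W^{\otimes t}(f^2)\ge0$ for every $f$ of the form $\sum_zf_z\circ\psi_z$.

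Take an implication of height at most one, and let $\bar g\le c$ be the maximum of $g$ on $\cR^*_m$. The function $f=\bar g-g\circ\psi$ has the form just described and takes values in $\{0,1\}$. Therefore
\[
\bar g-\sum_z\int g_z\,dP_z=W^{\otimes t}(f)=W^{\otimes t}(f^2)\ge0 ,
\]
and $P$ satisfies the implication.

\smallskip
\textbf{Step 3: the share of violators.} Write $h=\sum_zh_z\circ\phi_z$ by assigning each of its three terms to an instrument value with the appropriate $J_z$. Then $|h_z|\le2$, and the means $\mu_z=\int h_z\,dP^W_z$ sum to $-\eps$.

Let $Q$ be any coupling of $P$, and let $\bar h_z$ be the average of $h_z$ over the $t$ segments of $x_z$. Almost surely each of these segments lies in $\phi_z(\Omega)$. If also $x\in\cR^*_m$, then by (T1) each segment of $x$ lies in $\phi(\Omega)$, and so $\sum_z\bar h_z\ge0$. Since $\sum_z\bar h_z$ has mean $-\eps$, the data are incompatible. Furthermore, by Hoeffding's inequality,
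\[
Q(\cR^*_m)\le\sum_zP_z\big(\bar h_z\ge\mu_z+\eps/K\big)\le K\exp\Big(-\frac{t\eps^2}{8K^2}\Big).
\]
The claim follows with $\gamma$ equal to the smallest value of $\eps^2/(64K^3)$ over $3\le n\le K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Theorem~\ref{thm:main}(a) gives (1)$\Rightarrow$(2). Clearly (2) implies (3), and (3) implies (4) and (5). Parts (b)(i) and (b)(ii) give (4)$\Rightarrow$(1) and (5)$\Rightarrow$(1).

For the last claim, part (b)(ii) gives the lower bound. With finite response spaces, the compatible data form the convex hull of $0/1$ vectors in dimension $M=\sum_z|\cR_z|^m$. By Cramer's rule, this polytope is described by linear inequalities with integer coefficients of absolute value at most $(M+1)!$. Hence $H_m\le2K(M+1)!$ and $\log\log H_m=O(m)$.
\end{proof}

\section{Proofs for the Extensions}

\subsection{Proof of Theorem \ref{thm:order}}

If $S$ splits, a vector belongs to $\cR^*_m[S]$ exactly when its subvectors belong to $\cR^*_m[A\cup\{j\}]$ and $\cR^*_m[B\cup\{j\}]$. By (P2), compatibility on these two sets implies compatibility on $S$. The first claim follows by induction. For the second, let $S_0$ be a block of size $\kappa\ge3$.

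\smallskip
\textbf{Step 1: the block contains $\kappa$-dimensional boxes.} Fix $j\in S_0$, and apply Lemma~\ref{lem:tied} to the restriction $\cR^*[S_0]$. Since $S_0$ does not split, every partition of $S_0\setminus\{j\}$ into two nonempty parts is crossed by a tied set that avoids $j$. Repeated use of Lemma~\ref{lem:embed}(a) gives a rigid pair with difference set $S_0\setminus\{j\}$. Identify $S_0$ with $[\kappa]$. By Lemma~\ref{lem:embed}(b), some $\cR^*_m[S_0]$ contains
\[
\Omega=\{0,1,2\}\times\{0,1\}^{\kappa-1},\qquad\text{with }J_j=[\kappa]\setminus\{j\}.
\]

\smallskip
\textbf{Step 2: data on the block.} Index the binary coordinates by $2,\dots,\kappa$, and let $u^0=0$. Choose $u^1,u^2\in\{0,1\}^{\kappa-1}$, each with an even number of ones, such that every coordinate equals one in at least one of them. If $\kappa-1$ is even, take both equal to $1\cdots1$. Otherwise take $1\cdots10$ and $01\cdots1$. Put $a^i=(i,u^i)$ for $i=0,1,2$.

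The indicator $h$ of $\{a^0,a^1,a^2\}$ is additive. Indeed, $\bm 1_{\{(i,u^i)\}}-\bm 1_{\{(i,0)\}}$ is an alternating sum of indicators of lines along a path of even length, and the three points $(i,0)$ form a line.

Let $W$ equal $-1$ at $a^0$, zero at $a^1$ and $a^2$, and $1$ elsewhere, so that $W(h)<0$. For each direction $j$ we choose a cube $C_j$. Put $C_1=\{0\}\times\{0,1\}^{\kappa-1}$. For $j\ge2$, choose $i$ with $u^i_j=1$ and put $C_j=\{0,i\}\times\{u:u_j=0\}$. Each $C_j$ contains $a^0$, avoids $a^1$ and $a^2$, and has two levels in every direction other than $j$. Add to $W$ the alternating $\pm1$ pattern on $C_j$ that is $+1$ at $a^0$. The result is nonnegative and has the same line sums as $W$ in every direction other than $j$.

In particular, $W$ has nonnegative line sums. Divide it by its total, which is positive. By Lemma~\ref{lem:transfer}, the data $P^W$ are incompatible on $S_0$. Yet for each $j\in S_0$, some law $Q^j$ on $\cR^*_m[S_0]$ has marginal $P^W_z$ at every $z\ne j$.

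\smallskip
\textbf{Step 3: extension to $\cZ$.} We claim that every set $S$ arising in the splitting admits maps $\rho:\cZ\to S$ and $f_z$, which are identities for $z\in S$, such that
\begin{equation}\label{eq:extend}
\big(f_z(x_{\rho(z)})\big)_{z\in\cZ}\in\cR^*\quad\text{for all }x\in\cR^*[S].
\end{equation}
This is clear for $S=\cZ$. Suppose it holds for $S$, and that $S$ splits as $\{j\}\cup A\cup B$. For each $r\in\cR^*[\{j\}]$ choose $y(r)\in\cR^*[S]$ with $y(r)_j=r$. Then $x\mapsto(x,y(x_j)_B)$ maps $\cR^*[A\cup\{j\}]$ into $\cR^*[S]$. Composing with \eqref{eq:extend} proves the claim for $A\cup\{j\}$, and $B\cup\{j\}$ is symmetric.

Take these maps for $S_0$, and apply them to each of the $m$ responses. Let $P_z$ be the image of $P^W_{\rho(z)}$ under $f_z$. All laws here are finitely supported, so no measurability question arises. The data $P$ are incompatible because they are incompatible on $S_0$. If $|S|<\kappa$, then $\rho(S)$ omits some $j\in S_0$. The image of $Q^j$ under \eqref{eq:extend} is a law on $\cR^*_m$ with marginal $P_z$ at each $z\in S$. \qed

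\subsection{Proof of Theorem \ref{thm:iv}}

Theorem~\ref{thm:main}(a) gives (3)$\Rightarrow$(1). For the other implications, list the equivalence classes as $C_1,\dots,C_L$ in an order that extends $\preceq$.

\smallskip
\textbf{(2)$\Rightarrow$(3).} Arrange $\cZ$ in a path that runs through the classes in this order, and take a vector that is admissible on each edge. It is constant on each class. If $L\le2$, it is therefore admissible.

Suppose instead that any two values are comparable. Along the path the treatment is nondecreasing, and the outcome changes only when the treatment does. It remains to see that the treatment vector lies in $\cD^*$. Constant vectors do by assumption. If the vector switches between $C_i$ and $C_{i+1}$, note that some $D\in\cD^*$ is zero on $C_i$ and one on $C_{i+1}$, because these classes are distinct. By monotonicity, $D$ is the required vector.

\smallskip
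\textbf{(1)$\Rightarrow$(2).} Suppose (2) fails. Then $L\ge3$, and two consecutive classes $C_i$ and $C_{i+1}$ are incomparable. Exchanging the two treatment labels reverses $\preceq$, so we may assume $i\ge2$. Label two points of $\cY$ as $0$ and $1$. Let $(Y,D)$ take the following values with probability $1/2$ each:
\[
\begin{array}{c|cccc}
z\text{ in}&C_1,\dots,C_{i-1}&C_i&C_{i+1}&C_{i+2},\dots,C_L\\ \hline
(Y,D)&(0,0),\ (1,0)&(1,0),\ (0,1)&(1,0),\ (1,1)&(0,1),\ (1,1)
\end{array}
\]
If these data were compatible, half of the population would have $Y(0)=0$. These individuals would be treated on both $C_i$ and $C_{i+1}$, and so would have both $Y(1)=0$ and $Y(1)=1$. Hence the data are incompatible.

A violated MIS inequality would involve three cells $(y,d,z)$ of positive probability such that no admissible type produces two of them. Two cells with the same $(y,d)$ are produced by an always-taker or a never-taker, so the three pairs $(y,d)$ are distinct. Also, if $(y,1,z)$ and $(y',0,z')$ are among the three, then $z\preceq z'$. There are two cases.
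\begin{itemize}
\item The cells include $(0,0,z')$ and a treated cell at some $z$. Then $z'$ lies in a class before $C_i$ and $z$ does not. This contradicts $z\preceq z'$.
\item The cells are $(0,1,z)$, $(1,1,z'')$ and $(1,0,z')$. Then $z''\preceq z'$ forces $z'\in C_{i+1}$. But $z$ lies in $C_i$ or in a class after $C_{i+1}$. This again contradicts $z\preceq z'$.
\end{itemize}
So all MIS inequalities hold, and they are not sharp. \qed

\subsection{Proof of Proposition \ref{prop:check}}

Let $Q$ be the uniform law on $\cR^*$, and let $Q_T$ be the Markov law on $T$ with the same edge marginals. As in Chow and Liu (1968), the right side of the inequality minus the left side is the Kullback--Leibler divergence of $Q$ from $Q_T$. It is nonnegative, and zero exactly when $Q=Q_T$. The support of $Q_T$ is $\{x:x_e\in\cR^*[e]\text{ for all }e\in T\}$, so equality implies that $\cR^*$ factors along $T$. Conversely, if $\cR^*$ factors along $T$, then $Q$ is proportional to a product of edge indicators. It is then Markov on $T$ and equals $Q_T$. \qed

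\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ac\'in, A., T. Fritz, A. Leverrier and A. B. Sainz (2015). A combinatorial approach to nonlocality and contextuality. \emph{Communications in Mathematical Physics} 334.

Artstein, Z. (1983). Distributions of random sets and random selections. \emph{Israel Journal of Mathematics} 46.

Atserias, A. and P. G. Kolaitis (2021). Structure and complexity of bag consistency. \emph{Proceedings of PODS}. arXiv:2012.12126.

Bai, Y., S. Huang and M. Tabord-Meehan (2026). Sharp testable implications of encouragement designs.

Beeri, C., R. Fagin, D. Maier and M. Yannakakis (1983). On the desirability of acyclic database schemes. \emph{Journal of the ACM} 30.

Bonet, B. (2001). Instrumentality tests revisited. \emph{Proceedings of UAI}.

Boushehrian, A., M. R. Badri, S. Akbari and N. Kiyavash (2026). Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802.

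Chow, C. K. and C. N. Liu (1968). Approximating discrete probability distributions with dependence trees. \emph{IEEE Transactions on Information Theory} 14.

De Loera, J. A. and S. Onn (2006). All linear and integer programs are slim 3-way transportation programs. \emph{SIAM Journal on Optimization} 17.

Fill, J. A. and M. Machida (2001). Stochastic monotonicity and realizable monotonicity. \emph{Annals of Probability} 29.

Flament, C. (1978). Hypergraphes arbor\'es. \emph{Discrete Mathematics} 21.

Gouveia, J., P. A. Parrilo and R. R. Thomas (2010). Theta bodies for polynomial ideals. \emph{SIAM Journal on Optimization} 20.

Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62.

Kaido, H. and K. Ponomarev (2025). Testing exclusion and shape restrictions in potential outcomes models. arXiv:2512.20851.

K\'edagni, D. and I. Mourifi\'e (2020). Generalized instrumental inequalities: testing the instrumental variable independence assumption. \emph{Biometrika} 107.

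Kitagawa, T. (2015). A test for instrument validity. \emph{Econometrica} 83.

Koch, B. and K. Imai (2026). A general framework for identifying the joint potential outcome distribution through support restrictions. arXiv:2611.31900.

Lov\'asz, L. (1979). On the Shannon capacity of a graph. \emph{IEEE Transactions on Information Theory} 25.

Mogstad, M., A. Torgovitsky and C. R. Walters (2021). The causal interpretation of two-stage least squares with multiple instrumental variables. \emph{American Economic Review} 111.

Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36.

Sullivant, S. (2006). Compressed polytopes and statistical disclosure limitation. \emph{Tohoku Mathematical Journal} 58. arXiv:math/0412535.

Takhanov, R. (2010). A dichotomy theorem for the general minimum cost homomorphism problem. \emph{Proceedings of STACS}. arXiv:0708.3226.

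Vorob'ev, N. N. (1962). Consistent families of measures and their extensions. \emph{Theory of Probability and Its Applications} 7.

\endgroup
\end{document}
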